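# The sharp switching threshold for linear distributed optimization methods on slowly time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\kappa$ and $\chi$ be the condition numbers of the local functions and of the weighted communication graphs. Rogozin, Uribe, Gasnikov, Malkovsky and Nedić showed, under an assumption on the dual minimizers, that Nesterov's method keeps its static rate $1/\sqrt{\kappa\chi}$ if the graph changes in a fraction $\alpha\lesssim1/(\sqrt{\kappa\chi}\log(\kappa\chi))$ of the rounds. They asked whether such a condition is necessary. We answer this for all *stationary linear methods*: those with finite memory and constant or periodic coefficients that depend neither on the observed graphs nor on the number of nodes. Up to absolute constants, the threshold is $1/(\sqrt{\kappa\chi}\log\chi)$, and there is no intermediate regime. Below it, Nesterov's method is optimal, with no assumption on the minimizers. Above it, the best rate is $1/(\sqrt\kappa\,\chi)$, as under arbitrary switching, and every such method that beats this rate by a large constant factor on static graphs has unbounded outputs. For linear methods with unrestricted memory, message length and coefficient schedule, we prove the same jump at $1/(\sqrt\chi\log\chi)$. The lower bounds use bursts of changes and do not cover methods that detect changes.

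## I. Introduction

Networks that carry distributed computations are rarely fixed, but they often stay the same for long periods. Accelerated methods are much faster on a fixed network than any method can be on an arbitrarily changing one. It is therefore natural to ask how many changes acceleration survives.

The two extreme cases are understood. On a static graph, the optimal number of communication rounds is of order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ [2], [3]. Under arbitrary switching it is $\sqrt\kappa\,\chi\log(1/\varepsilon)$ [4]–[6], even if only two edges change per round [7], [8]. Rogozin et al. [1] introduced the intermediate model in which the graph changes in at most $\alpha N$ of $N$ rounds. They gave a sufficient condition on $\alpha$ for the static rate and left its necessity open. Recently, Dvinskikh et al. [9] obtained the network factor $\sqrt\chi+\chi/\tau$ when changes are at least $\tau$ rounds apart and are reported by a detector.

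We consider the problem

$$\min_{y\in\mathbb R^d}\ \sum_{i=1}^n\varphi_i(y),\tag{1}$$

where node $i$ holds the $\mu$-strongly convex, $L$-smooth function $\varphi_i$. We write $\kappa=L/\mu$ and denote the minimizer by $x^*$.

Our main contribution is that the condition of [1], with $\log\chi$ in place of $\log(\kappa\chi)$, is necessary and sufficient up to a constant for all stationary linear methods. The class is defined in Section II-C. It allows any finite memory, any fixed number of vectors per message, primal or dual oracles, gradient tracking, error feedback and Chebyshev inner loops. The table lists the optimal number of rounds per constant factor of accuracy, for high accuracy and up to absolute constants.

| Class | Threshold for $\alpha$ | Below | Above |
|---|---|---|---|
| Stationary linear | $1/(\sqrt{\kappa\chi}\ln\chi)$ | $\sqrt{\kappa\chi}$ | $\sqrt\kappa\,\chi$ |
| All linear | $1/(\sqrt\chi\ln\chi)$ | $\sqrt{\kappa\chi}$ | $\sqrt\kappa\,\chi$ |

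In both rows the cost jumps by a factor $\sqrt\chi$ while $\alpha$ moves by a constant factor. Within these classes, no tuning trades part of the acceleration for a higher tolerance to changes.

Section II defines the model. Section III proves the sufficient condition, and Section IV proves its necessity for stationary methods. Section V treats general linear methods. Section VI compares the results with earlier work, and Section VII concludes.

## II. Problem statement

### A. Preliminaries

Let $P=I-\mathbf 1\mathbf 1^T/n$ and $\Delta_{ij}=(e_i-e_j)(e_i-e_j)^T$.

For an interval $I=[a,b]$, let $g_I$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. If $(z-a)/(b-a)=-\sinh^2(w/2)$, then $g_I(z)=|\operatorname{Re}w|$. Hence

$$g_I(z)\le2\operatorname{arsinh}\sqrt{|z-a|/(b-a)}.\tag{2}$$

The ellipse $\mathcal E=\{g_{[0,1]}=2\}$ surrounds $[-1,1]$ and lies in the disc $|z|\le4$. We use three standard facts [10].

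* **(P1)** If $v$ is subharmonic on $\mathbb C$ and $v\le\ln(1+|z|)+O(1)$, then $v\le\max_Iv+g_I$. In particular, a polynomial $Q$ of degree at most $N$ satisfies $|Q|\le e^{Ng_I}\max_I|Q|$.
* **(P2)** If $v$ is subharmonic on $\mathbb C$, with $v\le v_0$ on $[0,1]$ and $v\le v_1$ on $\mathcal E$, then $v\le v_0+(v_1-v_0)g_{[0,1]}/2$ inside $\mathcal E$.
* **(P3)** If a polynomial $q(\zeta,t)$ is monic in $\zeta$, then the largest modulus $R(t)$ of the roots of $q(\cdot,t)$ is continuous, and $\ln R$ is subharmonic.

We also use Burnside's theorem: a unital algebra of complex matrices with no nontrivial invariant subspace is the full matrix algebra.

### B. Slowly time-varying networks

Fix $\chi\ge2$. A matrix is *admissible* if it is the Laplacian of a connected undirected graph with positive edge weights and its nonzero eigenvalues lie in $[1/\chi,1]$.

A sequence $W_0,\dots,W_{N-1}$ of admissible matrices is *$\alpha$-slow* if $W_k\ne W_{k-1}$ for at most $\alpha N$ indices $k$. As in [1], only the total number of changes is restricted.

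Let $x^N=(x_i^N)_i$ be the outputs after $N$ rounds. A method has *rate $\rho$ at level $\alpha$* if for every problem there is a constant $c$ such that

$$\|x^N-\mathbf 1\otimes x^*\|\le ce^{-\rho N}$$

for all $N$ and all $\alpha$-slow sequences. It has *static rate $\rho$* if the error is $O(e^{-\rho N})$ for every problem and every constant admissible sequence.

### C. Linear methods

Our lower bounds use only the scalar problems

$$\varphi_i(y)=\tfrac12h_iy^2-b_iy,\qquad h_i\in\{\mu,L\}.\tag{3}$$

We call $h_i$ the *type* of node $i$. The following definitions restrict a method only on these problems.

**Definition II.1.** A method is *linear* if in round $k$ node $i$ forms a vector $m_i^k$ and receives $\sum_j[W_k]_{ij}m_j^k$, and its messages and outputs are linear functions of $b_i$ and of what it has received. The coefficients and message lengths may depend on $k,\mu,L,\chi,\alpha$ and the horizon. The coefficients may also depend on the node's type, but not otherwise on the node, nor on $n$ or the graphs.

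**Definition II.2.** A linear method is *stationary* if it has the form

$$\xi_i^0=a_{h_i}b_i,\qquad \xi_i^{k+1}=A_{h_i}\xi_i^k+B_{h_i}\sum_j[W_k]_{ij}C_{h_j}\xi_j^k,\qquad x_i^k=u_{h_i}\xi_i^k.\tag{4}$$

Here $\xi_i^k\in\mathbb R^D$ and $C_h\xi\in\mathbb R^p$ for some finite $D$ and $p$, and nothing depends on the horizon.

On (3), gradients, dual gradients and proximal maps are linear in their argument and in $b_i$, and $b_i$ can be kept in the state. Methods with coefficients of period $M$ are also stationary: use $M$ copies of the state and of the message, and let the active copy advance cyclically. Thus inner loops and restarts of fixed length are covered.

## III. Analysis of the dual Nesterov method

Let $F(z)=\sum_i\varphi_i^*(z_i)$ and $\mathcal Z=\{z:\sum_iz_i=0\}$. The minimizer $z^*$ of $F$ on $\mathcal Z$ satisfies $\nabla F(z^*)=\mathbf 1\otimes x^*$. Put $K=\kappa\chi$. The method of [1] starts from $z^0=\tilde z^0=0$ and iterates

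$$\tilde z^{k+1}=z^k-\mu W_k\nabla F(z^k),\qquad z^{k+1}=\tilde z^{k+1}+\frac{\sqrt K-1}{\sqrt K+1}(\tilde z^{k+1}-\tilde z^k),\tag{5}$$

with output $x^k=\nabla F(\tilde z^k)$. It is stationary.

The analysis in [1] assumes that the dual functions built from the matrices $\sqrt{W_k}$ have a common minimizer, which fails in general. We instead keep the function fixed and let the norm change. The argument is the usual one for average dwell times [11].

**Theorem III.1.** *For every admissible sequence with $m$ changes,*

$$\|x^N-\mathbf 1\otimes x^*\|^2\le\frac4\mu\,\chi^m\Big(1-\frac1{\sqrt K}\Big)^N\big(F(0)-F(z^*)\big).$$

*In particular, (5) has rate $1/(4\sqrt{\kappa\chi})$ at every level $\alpha\le1/(2\sqrt{\kappa\chi}\ln\chi)$.*

*Proof.* For admissible $W$, let $\|z\|_W^2=\langle z,W^+z\rangle$ on $\mathcal Z$, so that $\|z\|^2\le\|z\|_W^2\le\chi\|z\|^2$. In this norm $F$ is $1/\mu$-smooth and $1/(L\chi)$-strongly convex, and its gradient is $W\nabla F$. Hence a round of (5) with matrix $W$ is a step of Nesterov's method in this norm. By [12, Section 5.4], the step multiplies

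$$\Psi_W=F(\tilde z)-F(z^*)+\frac1{2L\chi}\big\|z+\sqrt K(z-\tilde z)-z^*\big\|_W^2$$

by at most $1-1/\sqrt K$.

Replacing $W$ by another admissible matrix multiplies $\Psi_W$ by at most $\chi$. Initially $\Psi_W\le2(F(0)-F(z^*))$ by strong convexity. Finally, smoothness and convexity give $\|\nabla F(\tilde z)-\nabla F(z^*)\|^2\le\frac2\mu(F(\tilde z)-F(z^*))$ for $\tilde z\in\mathcal Z$. ∎

## IV. The threshold for stationary methods

### A. Main result

**Theorem IV.1.** *Let $\kappa\ge1$ and $\chi\ge2$, and let a stationary linear method have static rate $\rho>0$. Then $\rho\le3/\sqrt{\kappa\chi}$. If*

$$\rho>\frac{10^3}{\sqrt\kappa\,\chi}\qquad\text{and}\qquad\alpha\ge\frac{120}{\sqrt{\kappa\chi}\ln\chi},$$

*then there is a problem (3) on which its outputs are unbounded over the set of $\alpha$-slow sequences.*

The method ADOM+ is stationary. By [5, Theorem 4], it has rate $\Omega(1/(\sqrt\kappa\,\chi))$ on all admissible sequences. Together with Theorems III.1 and IV.1, this determines the optimal rate.

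**Corollary IV.2.** *Up to absolute constants, the best rate of a stationary linear method at level $\alpha$ is*

$$\frac1{\sqrt{\kappa\chi}}\quad\text{if }\alpha\le\frac1{2\sqrt{\kappa\chi}\ln\chi},\qquad\qquad\frac1{\sqrt\kappa\,\chi}\quad\text{if }\alpha\ge\frac{120}{\sqrt{\kappa\chi}\ln\chi}.$$

The proof has three steps. We first show that every convergent method has a mode that decays slowly on some static graph. We then feed this mode into a burst of changes, which limits how much a burst can amplify if the outputs stay bounded. Finally, we show that a method with small amplification cannot be fast on static graphs.

### B. Technical lemmas

Fix a method (4) with static rate $\rho>0$. Define

$$Z_{h,k}=C_hA_h^kB_h,\qquad\iota_{h,k}=C_hA_h^ka_h,\qquad\omega_{h,k}=u_hA_h^kB_h.$$

Let $Z_h(\zeta)$, $\iota_h(\zeta)$ and $\omega_h(\zeta)$ be the generating functions, for example $Z_h(\zeta)=\sum_{k\ge0}Z_{h,k}\zeta^{-k-1}$. They are rational. Let $\mathcal G$ be the unital complex algebra generated by all $Z_{h,k}$.

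For complex $2\times2$ matrices $X,X_1,\dots,X_l$ indexed by the types $(L,\mu)$, put

$$M(X)=\operatorname{diag}(A_L,A_\mu)+\operatorname{diag}(B_L,B_\mu)(X\otimes I_p)\operatorname{diag}(C_L,C_\mu),$$

$$U(X_1,\dots,X_l)=\operatorname{diag}(C_L,C_\mu)\,M(X_l)\cdots M(X_1)\operatorname{diag}(B_L,B_\mu).$$

The four blocks $U_{hh'}$ belong to $\mathcal G$.

For $t\in\mathbb C$, let $w=(1,-\sqrt t)^T$ and $X(t)=ww^T/\chi$. Define

$$T_N(t)=(w^T\otimes I_p)\,U\big(\underbrace{X(t),\dots,X(t)}_{N}\big)\,(w\otimes I_p)\in\mathcal G.$$

With $Z=Z_L+tZ_\mu$, the Woodbury identity gives

$$(I-Z/\chi)^{-1}=I+\frac1\chi\sum_{N\ge0}T_N(t)\zeta^{-N-1}.\tag{6}$$

A *test ratio* is a rational $t\in(0,\chi-1]$. Its *test network* has $n_L\ge6$ nodes of type $L$ and $n_\mu\ge6$ nodes of type $\mu$, with $n_L/n_\mu=t$. The matrix $W(t)=(1+t)P/\chi$ is admissible. It acts on vectors that are constant on each type in the following two equivalent ways:

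* in the orthonormal basis of normalized type indicators, its matrix is $X(t)$;
* in terms of the two node values, its matrix is $\chi^{-1}\begin{pmatrix}1&-1\\-t&t\end{pmatrix}$.

Run the method with the constant matrix $W(t)$, taking $b_i=1$ on type $\mu$ and $b_i=0$ on type $L$. Then $x^*=1/(tL+\mu)$. The difference $\delta$ between the messages of types $L$ and $\mu$ has a generating function satisfying $\delta=Z\delta/\chi-\iota_\mu$. So the outputs at type $L$ have generating function

$$\hat x(\zeta,t)=-\frac1\chi\,\omega_L\,(I-Z/\chi)^{-1}\iota_\mu.\tag{7}$$

This is a rational function of $(\zeta,t)$. Its reduced denominator divides the characteristic polynomial of a matrix that is affine in $t$. All factors of the denominator can therefore be taken monic in $\zeta$, and their roots are $O(1+|t|)$.

The first lemma finds the slow mode.

**Lemma IV.3.** *The reduced denominator of $\hat x$ has an irreducible factor $q(\zeta,t)$ that depends on $t$ and satisfies $q(1,-1/\kappa)=0$. Let $R(t)$ be the largest modulus of the roots of $q(\cdot,t)$, and let $s=-\max_{[0,\chi-1]}\ln R$. Then*

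$$\rho\le s\le3/\sqrt{\kappa\chi}.$$

*Proof.* For each test ratio, $\hat x-x^*/(\zeta-1)$ is holomorphic in $|\zeta|>e^{-\rho}$. Write the denominator as $(\zeta-1)^e\tilde q$ with $\tilde q(1,\cdot)\not\equiv0$.

Where $\tilde q(1,t)\ne0$, the residue of $\hat x$ at $\zeta=1$ is a polynomial in $t$ divided by a power of $\tilde q(1,t)$. It equals $1/(tL+\mu)$ at infinitely many $t$, hence identically. This forces $\tilde q(1,-1/\kappa)=0$. Let $q$ be an irreducible factor of $\tilde q$ that vanishes at this point. It is not $\zeta-1$, so it depends on $t$.

For all but finitely many $t$, the roots of $q(\cdot,t)$ differ from $1$ and are poles of $\hat x(\cdot,t)$. Thus $R\le e^{-\rho}$ on a dense subset of $[0,\chi-1]$, and $s\ge\rho$ by continuity. By (P1), (P3) and (2),

$$0\le\ln R(-1/\kappa)\le-s+\frac2{\sqrt{\kappa(\chi-1)}}\le-s+\frac3{\sqrt{\kappa\chi}}.\qquad∎$$

A method may have components that do not interact, so we isolate one that carries this mode. Let $E_1\subset\mathbb C^p$ be the span of all $G\iota_{h,k}$ with $G\in\mathcal G$. Let $E_0\subset E_1$ be the subspace annihilated by all $\omega_{h,k}G$. Both are $\mathcal G$-invariant, so $\mathcal G$ acts on $E=E_1/E_0$.

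**Lemma IV.4.** *There is a subquotient $E'$ of $E$ with the following properties. The algebra $\mathcal G$ acts on $E'$ as the full matrix algebra. For all but finitely many $t$, every root of $q(\cdot,t)$ is a pole of the series (6) acting on $E'$.*

*Proof.* Formula (7) can be evaluated on $E$. Choose a maximal chain of invariant subspaces of $E$. In an adapted basis $I-Z/\chi$ is block triangular, and Burnside's theorem applies to each diagonal block.

The entries of $(I-Z/\chi)^{-1}$ are sums of products of entries of $Z$ and entries of the inverses of the diagonal blocks. The denominators of $Z$, $\omega_L$ and $\iota_\mu$ depend only on $\zeta$. Since $q$ is irreducible and depends on $t$, it divides the reduced denominator of an entry of the inverse of some diagonal block. Let $E'$ be the space of that block. The numerator of this entry is coprime to $q$, so they have a common root for only finitely many $t$. ∎

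From now on, norms of elements of $\mathcal G$ refer to their action on $E'$. Define

$$S_1=\frac12\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad S_2=\frac12\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad S_3=\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

A *burst with $j$ spikes* is a finite sequence in which $j$ terms have the form $I/\chi+S_\nu$ and all other terms equal $I/\chi$. The next lemma is the central step.

**Lemma IV.5.** *Let $\alpha>0$. Suppose that on every problem (3) the outputs are bounded over the $\alpha$-slow sequences. Then for every $s'>s$ there is a constant $c$ such that every burst with $j$ spikes, of any length, satisfies*

$$\|U_{hh'}\|\le c\,e^{2js'/\alpha}.$$

*Proof.* Choose a test ratio $t$ outside the exceptional set of Lemma IV.4 with $R(t)\ge e^{-s'}$. We work on its test network. One round is the operator $\mathcal A+\mathcal H(W)$, where $\mathcal A$ applies $A_{h_i}$ at each node and

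$$(\mathcal H(W)\xi)_i=B_{h_i}\sum_jW_{ij}C_{h_j}\xi_j.$$

*Step 1: auxiliary rounds.* The admissible matrices contain a neighborhood of $\frac34P$ in the space of symmetric matrices with zero row sums. So every matrix $Y$ in that space is an affine combination of admissible ones. Consequently $\mathcal A$ and $\mathcal H(Y)$ are linear combinations of admissible rounds. We call these operators *auxiliary rounds*.

*Step 2: sectors.* Take three disjoint pairs of nodes of each type $h$. Let $y_h,y_h',y_h''$ be the corresponding unit vectors $(e_i-e_j)/\sqrt2$. Consider six mutually orthogonal *sectors* of $\mathbb R^n$:

* the space $V_0$ of vectors that are constant on each type;
* the space $V_1=\operatorname{span}(y_L,y_\mu)$;
* the four *relay* lines spanned by the vectors $y_h'$ and $y_h''$.

A state *lies over* a sector $V$ if it belongs to $V\otimes\mathbb R^D$. The operator $\mathcal A$ preserves this property.

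A round with $W(t)$ acts over $V_0$ as $M(X(t))$. Let $\bar w\in V_0$ be the vector with coordinates $w$. It is orthogonal to $\mathbf 1$.

Number the nodes so that $y_L=(e_1-e_2)/\sqrt2$ and $y_\mu=(e_3-e_4)/\sqrt2$. The matrices

$$\frac P\chi,\qquad\frac P\chi+\frac{\Delta_{12}}4,\qquad\frac P\chi+\frac{\Delta_{34}}4,\qquad\frac P\chi+\frac{\Delta_{13}+\Delta_{24}}4$$

are admissible. They preserve $V_1$ and act on it as $I/\chi$ and $I/\chi+S_\nu$, $\nu=1,2,3$. Thus every burst with $j$ spikes is realized over $V_1$ by admissible graphs with at most $2j$ changes.

*Step 3: moving between sectors.* For $y\in\mathbb R^n$, put $B_y\psi=(y_iB_{h_i}\psi)_i$ and $C_y\xi=\sum_iy_iC_{h_i}\xi_i$. Let $y,y'\perp\mathbf 1$ belong to different sectors, and let $\xi$ lie over the sector of $y$. Then $C_{y'}\xi=0$, so

$$\mathcal H(y'y^T+yy'^T)\,\xi=B_{y'}C_y\xi.$$

This auxiliary round reads the vector $C_y\xi$ and injects it at $y'$. Nothing else remains in the state. If we inject $\psi$ at a relay of type $h$, apply $\mathcal A^k$ and read again, we obtain $Z_{h,k}\psi$. There are two relays of each type, so any product of the matrices $Z_{h,k}$ can be applied in this way.

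*Step 4: series connection.* Fix $\iota=\iota_{h_0,k_0}$, $\omega=\omega_{h_1,k_1}$ and three products $G_0,G_1,G_2$ of the generators of $\mathcal G$. Take the problem with $b=y'_{h_0}$, and perform the following operations in order.

1. Apply $\mathcal A^{k_0}$, read $\iota$, and apply $G_0$ through relays.
2. Inject at $\bar w$, run $N$ rounds with $W(t)$, and read at $\bar w$.
3. Apply $G_1$ through relays.
4. Inject at $y_{h'}$, run the burst, and read at $y_h$.
5. Apply $G_2$ through relays, inject at a relay of type $h_1$, and apply $\mathcal A^{k_1}$.

The output is the last relay vector multiplied by

$$\omega\,G_2\,U_{hh'}\,G_1\,T_N(t)\,G_0\,\iota.\tag{8}$$

The auxiliary rounds depend neither on $N$ nor on the burst. By Step 1, (8) is a fixed linear combination of outputs on admissible sequences. Each of these sequences has length at least $N$ and at most $2j+c_0$ changes, for a constant $c_0$. Hence (8) is bounded uniformly whenever $\alpha N\ge2j+c_0$.

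Finitely many vectors $G_0\iota$ span $E$, and finitely many functionals $\omega G_2$ span its dual. So $U_{hh'}G_1T_N(t)$ is bounded on $E$, and therefore on $E'$. Finitely many products $G_1$ span all matrices on $E'$. Taking matrix units in place of $G_1$ bounds the product of any entry of $U_{hh'}$ with any entry of $T_N(t)$. After enlarging $c_0$, we obtain

$$\|U_{hh'}\|\,\|T_N(t)\|\le c_1\qquad\text{whenever }\alpha N\ge2j+c_0.\tag{9}$$

*Step 5: the slow mode.* By Lemma IV.4, some entry of (6) on $E'$ has a pole $\zeta_0$ with $|\zeta_0|=R(t)$. Write its reduced denominator as $(\zeta-\zeta_0)f(\zeta)$. Applying $f$ of the shift operator to the corresponding entry of $(T_N(t))_N$ gives a nonzero multiple of $(\zeta_0^N)_N$. Therefore

$$\max_{0\le i\le\deg f}\|T_{N+i}(t)\|\ge c_2e^{-s'N}$$

with $c_2>0$. Combining this with (9) at $N=\lceil(2j+c_0)/\alpha\rceil$ proves the lemma. ∎

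### C. Proof of Theorem IV.1

The first claim follows from Lemma IV.3. For the second, suppose that the outputs are bounded on every problem (3), and fix $s'>s$.

For complex $t$ with $|t|\le4$, we have $X(t)=I/\chi+\sum_\nu\beta_\nu S_\nu$, where

$$\beta_1=-\frac{2\sqrt t}\chi,\qquad\beta_2=\frac{2(t-1-\sqrt t)}\chi,\qquad\beta_3=\frac{4\sqrt t}\chi,\qquad\sum_\nu|\beta_\nu|\le\frac{26}\chi.$$

Since $M$ is affine,

$$M(X(t))=\Big(1-\sum_\nu\beta_\nu\Big)M(I/\chi)+\sum_\nu\beta_\nu M(I/\chi+S_\nu).$$

Expand the $N$th power of this expression into bursts and apply Lemma IV.5 to each. This gives

$$\|T_N(t)\|\le c\Big(1+\frac{26}\chi+\frac{26}\chi e^{2s'/\alpha}\Big)^N\le c\exp\Big(\frac{52N}\chi e^{2s'/\alpha}\Big).$$

By Lemma IV.4, $R(t)\le\limsup_N\|T_N(t)\|^{1/N}$ for all but finitely many $t$. Using continuity of $R$ and letting $s'\downarrow s$, we get

$$\ln R(t)\le\Lambda:=\frac{52}\chi e^{2s/\alpha}\qquad\text{for }|t|\le4.$$

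On the other hand, $\ln R\le-s$ on $[0,1]$. We apply (P2) at $t=-1/\kappa$ and use $\operatorname{arsinh}1<0.9$:

$$0\le\ln R(-1/\kappa)\le-s+(\Lambda+s)\operatorname{arsinh}\frac1{\sqrt\kappa}\le-\frac s{10}+\frac\Lambda{\sqrt\kappa}.$$

With $\sigma=s\sqrt\kappa\,\chi$, this reads

$$\sigma\le520\,e^{2s/\alpha}.\tag{10}$$

By Lemma IV.3 and the hypothesis on $\rho$, we have $10^3<\sigma\le3\sqrt\chi$. The function $(\ln x)/x$ decreases for $x\ge e$, so the hypothesis on $\alpha$ gives

$$\frac{2s}\alpha\le\frac\sigma{30}\cdot\frac{\ln\sqrt\chi}{\sqrt\chi}\le\frac1{10}\ln\frac\sigma3.$$

Now (10) yields $\sigma\le520(\sigma/3)^{1/10}$, which is false for $\sigma>10^3$. ∎

**Remark IV.6.** The proof uses graphs whose weights are all small, but rescaling them does not evade the theorem. Replace each node by two identical twins, and replace $W$ by

$$W\otimes J+I\otimes(I_2-J),\qquad J=\tfrac12\mathbf 1\mathbf 1^T.$$

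This Laplacian has the eigenvalues of $W$ together with the eigenvalue $1$, and both twins reproduce the original run. So the hard graphs can be taken to have largest eigenvalue exactly $1$ and condition number at most $\chi$.

## V. Linear methods that are not stationary

Without stationarity the threshold moves by a factor $\sqrt\kappa$, but the jump remains.

In this section and the appendices, stacked vectors carry the norm $\|x\|^2=\frac1n\sum_i\|x_i\|^2$. Put $r_0=\|(\nabla\varphi_i(0))_i\|/\mu$. A method is *$\varepsilon$-accurate in $N$ rounds* if $\|x^N-\mathbf 1\otimes x^*\|\le\varepsilon r_0$ for every problem and every $\alpha$-slow sequence of length $N$.

**Theorem V.1.** *Let $\kappa\ge2$, $\chi\ge4$ and $0<\varepsilon<1$.*

*(a) If $\alpha\ge320/(\sqrt\chi\ln\chi)$, then every linear method that is $\varepsilon$-accurate in $N$ rounds has*

$$N\ge\frac{\sqrt\kappa\,\chi}{100}\ln\frac1{30\kappa\sqrt\chi\,\varepsilon}.$$

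*(b) If $\alpha\le1/(5\sqrt\chi\ln\chi)$, then some linear method is $\varepsilon$-accurate in $N=O(\sqrt{\kappa\chi}\ln(\kappa/\varepsilon))$ rounds. It uses primal gradients and messages of $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ vectors.*

The proofs are in Appendices A and B. Part (b) shows that stationarity cannot be dropped from Corollary IV.2. Its method keeps every step of an accelerated run in memory and repairs all steps in parallel, so its memory grows with the required accuracy.

## VI. Discussion and comparison to other methods

### A. Relation to methods for static graphs

Method (5), SSDA and MSDA [2], and OPAPC [3] are stationary and have static rate of order $1/\sqrt{\kappa\chi}$. Once $\chi$ exceeds an absolute constant, Theorem IV.1 shows that each has unbounded outputs above the threshold.

A Chebyshev inner loop lasts only about $\sqrt\chi$ rounds, so for large $\kappa$ most inner loops see no change at this level of $\alpha$. Even so, these methods tolerate no more changes than (5), up to a constant factor.

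### B. Relation to known lower bounds

The bounds in [5], [7], [8] slow the flow of information by changing the graph in every round. They apply to a wider class of algorithms than ours. Our bound reaches the same complexity with a vanishing fraction of changes, on graphs of diameter one. It rests on the instability of fast linear methods.

Several of its tools come from elsewhere. Polynomial lower bounds for stationary optimization methods were developed in [13]. Reduction to irreducible blocks is standard for products of matrices [14]. Appendix A uses a form of the symmetrization argument of [15].

### C. Relation to WAVE

With a change detector and minimum spacing $\tau$, WAVE [9] has the network factor $\sqrt\chi+\chi/\tau$, which degrades gradually. Theorem V.1 shows that no linear method attains the analogous factor $\sqrt\chi+\alpha\chi$ in the model of [1]. At $\alpha=1/\sqrt\chi$, for large $\chi$, the gap is a factor of order $\sqrt\chi$.

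The two results are consistent. Our lower bounds do not cover methods that read their edge weights, detect changes or randomize their coefficients. They also use consecutive changes, so they do not apply under a minimum spacing assumption.

## VII. Conclusions and future work

For stationary linear methods, the static rate is attainable for $\alpha$ up to order $1/(\sqrt{\kappa\chi}\log\chi)$. Beyond that level, rare changes cost as much as a change in every round. This settles the question of [1] for that class, including the logarithm. It also shows that two existing algorithms, the dual Nesterov method and ADOM+, are optimal in the class outside a constant-factor window of $\alpha$. For general linear methods the same transition occurs at order $1/(\sqrt\chi\log\chi)$.

We have not determined the behavior inside these windows. It is also open where the threshold lies for linear methods with bounded message length and an arbitrary coefficient schedule.

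## Appendix A. Proof of Theorem V.1(a)

Let a rational fraction $\theta\in(0,1)$ of the nodes have type $L$ and $b_i=0$. Let the others have type $\mu$ and $b_i=1$. Then $r_0=\sqrt{1-\theta}/\mu$ and $x^*=(1-\theta)/(\theta L+(1-\theta)\mu)$.

Use the matrices $W_k=\lambda_kP$. Let $x$ be the final output at type $\mu$, and put

$$Q=\big(\theta L+(1-\theta)\mu\big)x-(1-\theta).$$

On the two node values, round $k$ acts by $\lambda_k\begin{pmatrix}1-\theta&\theta-1\\-\theta&\theta\end{pmatrix}$. Hence $Q$ is a polynomial that is affine in each $\lambda_k$, and its terms of total degree $j$ in the $\lambda_k$ have degree at most $j+1$ in $\theta$.

Accuracy gives $|Q|\le\eta:=\kappa\varepsilon$ for every $\alpha$-slow sequence with $\lambda_k\in[1/\chi,1]$. By continuity this holds for all $\theta\in[0,1]$. At $\theta^*=-1/(\kappa-1)$, however, $|Q|=1-\theta^*\ge1$.

Write $Q(\lambda,\theta)$ for the value when all $\lambda_k$ equal $\lambda$, and let $m=\lfloor\alpha N/2\rfloor$. Take $\lambda\in[1/\chi,1/2]$ and $j\le m$. A mixed derivative in $j$ distinct variables equals a divided difference with step $1/2$. It involves $2^j$ sequences, each with at most $2j$ changes, so its modulus is at most $4^j\eta$. Summing over ordered $j$-tuples gives

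$$|\partial_\lambda^jQ(\lambda,\theta)|\le(4N)^j\eta\qquad\text{for }j\le m,\ \lambda\in[1/\chi,1/2],\ \theta\in[0,1].$$

By (P1) and (2), the bound for $j=m$ extends to the disc $|\lambda-1/\chi|\le16/\chi$ with an extra factor $e^{16N/\sqrt\chi}$. Put $y=64N/\chi$. On this disc, Taylor's formula at $1/\chi$ gives

$$|Q(\lambda,\theta)|\le\eta\Big(e^y+\frac{y^m}{m!}e^{16N/\sqrt\chi}\Big).$$

Since $m\ge\alpha N/2-1$, the hypothesis on $\alpha$ implies

$$\frac{y^m}{m!}\le e^{y\sqrt\chi}\chi^{-m/2}\le\sqrt\chi\,e^{(64-80)N/\sqrt\chi}.$$

Therefore $|Q(\lambda,\theta)|\le H:=2\sqrt\chi\,\eta e^y$ for $|\lambda|\le2e^2/\chi$ and $\theta\in[0,1]$.

By Cauchy's estimate, the coefficient of $\lambda^j$ is at most $H(\chi/(2e^2))^j$ on $[0,1]$. Its degree in $\theta$ is at most $j+1$, so by (P1) the bound grows by at most $e^{2(j+1)}$ on $\mathcal E$. Summing over $j$ gives $|Q(1/\chi,\theta)|\le2e^2H\le15H$ on $\mathcal E$.

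Finally, apply (P2) to $\ln|Q(1/\chi,\cdot)|$ at $\theta^*$. There $g_{[0,1]}/2\le\min\{1,\sqrt{2/\kappa}\}$, and we obtain

$$1\le30\sqrt\chi\,\eta\,e^{y\sqrt{2/\kappa}}\le30\kappa\sqrt\chi\,\varepsilon\exp\frac{100N}{\sqrt\kappa\,\chi}.\qquad∎$$

## Appendix B. Proof of Theorem V.1(b)

The construction iterates on a whole trajectory at once, as in waveform relaxation [16].

*The centralized run.* Run $J$ steps of Nesterov's method on $\frac1n\sum_i\varphi_i$, starting from $0$. Denote the query points by $y_*^0,\dots,y_*^{J-1}$, the gradients there by $\bar g^0,\dots,\bar g^{J-1}$, and the output by $y_*^J$. Unrolling the recursion gives

$$y_*^j=\sum_{l<j}c_{jl}\bar g^l,\qquad|c_{jl}|\le\frac{j-l+1}L\le\frac{2^{j-l}}L.$$

Since $\|x^*\|\le r_0$, the standard estimate [12] gives

$$\|y_*^j\|=O(\sqrt\kappa\,r_0),\qquad\|y_*^J-x^*\|=O\big(\sqrt\kappa\,r_0e^{-J/(2\sqrt\kappa)}\big).$$

*Averaging.* Divide time into blocks of $M=\lceil4\sqrt\chi\rceil$ rounds. Running (5) for one block on the functions $\frac12\|y-v_i\|^2$ maps $v$ to $\Pi v$, where $\Pi\mathbf 1=\mathbf 1$ and $\mathbf 1^T\Pi=\mathbf 1^T$. If the block contains $m$ changes, Theorem III.1 gives

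$$\pi:=\|\Pi|_{\mathcal Z}\|\le\sqrt2\,e^{-2}\chi^{m/2}\le\tfrac14\chi^{m/2}.$$

*The method.* Node $i$ stores $z_i^0,\dots,z_i^{J-1}$, initially zero. Before each block it computes, in order of increasing $j$,

$$y_i^j=\sum_{l<j}c_{jl}v_i^l,\qquad v_i^j=\nabla\varphi_i(y_i^j)-z_i^j.$$

During the block the nodes average all $J$ vectors $v^j$ in parallel and set $z^j\leftarrow z^j+(I-\Pi)v^j$. After $10J$ blocks they repeat the local computation and output $y_i^J$. On (3) this method is linear.

*Analysis.* Define

$$z_{*,i}^j=\nabla\varphi_i(y_*^j)-\bar g^j,\qquad e^j=z^j-z_*^j,\qquad\delta_i^j=\nabla\varphi_i(y_i^j)-\nabla\varphi_i(y_*^j).$$

Then $e^j\in\mathcal Z$ and $v^j-\mathbf 1\otimes\bar g^j=\delta^j-e^j$. Smoothness gives

$$\|\delta^j\|\le\sum_{l<j}2^{j-l}\big(\|\delta^l\|+\|e^l\|\big).$$

Let $S_e=\sum_{j<J}64^{-j}\|e^j\|$ and $S_\delta=\sum_{j<J}64^{-j}\|\delta^j\|$. Summing the last inequality gives $S_\delta\le(S_\delta+S_e)/31$, that is, $S_\delta\le S_e/30$.

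A block replaces $e^j$ by $\Pi e^j+(I-\Pi)\delta^j$. It therefore multiplies $S_e$ by at most

$$\pi+\frac{1+\pi}{30}\le\frac13\chi^{m/2}.$$

The total number of rounds is $N=10JM\le50J\sqrt\chi$, so $\chi^{\alpha N/2}\le e^{5J}$. Hence the final value of $S_e$ is at most $e^{-5J}$ times its initial value, which is $O(L\sqrt\kappa\,r_0)$. It follows that

$$\|y^J-\mathbf 1\otimes y_*^J\|\le\frac{64^J}L(S_\delta+S_e)=O\big(\sqrt\kappa\,r_0e^{-J/2}\big).$$

Thus $J=O(\sqrt\kappa\ln(\kappa/\varepsilon))$ suffices for $\varepsilon$-accuracy. ∎

## References

[1] A. Rogozin, C. A. Uribe, A. Gasnikov, N. Malkovsky, and A. Nedić, "Optimal distributed convex optimization on slowly time-varying graphs," arXiv:1805.06045.

[2] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," arXiv:1702.08704.

[3] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

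[4] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, and A. Gasnikov, "ADOM: Accelerated decentralized optimization method for time-varying networks," arXiv:2102.09234.

[5] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," arXiv:2106.04469.

[6] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596.

[7] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817.

[8] D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, and A. Proskurnikov, "Decentralized optimization over slowly time-varying graphs: Algorithms and lower bounds," arXiv:2307.12562.

[9] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, "Accelerated consensus and decentralized optimization over slowly varying networks," arXiv:2609.33824.

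[10] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[11] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *IEEE Conference on Decision and Control*, 1999.

[12] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581.

[13] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, "On lower and upper bounds in smooth and strongly convex optimization," *Journal of Machine Learning Research*, vol. 17, 2016.

[14] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra and its Applications*, vol. 166, 1992.

[15] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[16] E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli, "The waveform relaxation method for time-domain analysis of large scale integrated circuits," *IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems*, vol. 1, 1982.
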